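\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mpc}{\pi^{\sf mpc}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\sweep}{\textsc{Sweep}}

\title{The Worst-Case Depth of Learned Model Predictive Control:\\ A Nearly Tight Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

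\begin{document}
\maketitle

\begin{abstract}
Imitation learning replaces the online optimization of model predictive control (MPC) with an explicit controller, in the hope of lower latency. We ask how much latency can be saved. For linear systems with quadratic cost and box input constraints, the fast gradient method reaches accuracy $\eps$ in about $T=\sqrt{\kappa}\ln(1/\eps)$ sequential steps, where $\kappa$ is the condition number. We prove that, in the worst case over systems and initial distributions, explicit controllers of quasi-polynomial size need depth $T^{1-\delta}$ for every fixed $\delta>0$. The result assumes that some problem with polynomial-size circuits needs polynomial depth even at quasi-polynomial size. It covers all digital circuits, and ReLU networks with at most exponentially large weights. It allows full knowledge of the problem and unlimited training, and it holds already for $\eps=1/100$ and success probability $2/3$. The hard systems have dimension quasi-polynomial in $T$. The core of the proof is an unconditional reduction: after a shallow encoding of its input, any circuit of size $S$ and depth $D$ is evaluated by one MPC step with $T=O(D\log^3 S)$.
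\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimization problem at every sampling instant, and the time this takes limits the systems it can control. One remedy is a fast solver. For linear dynamics, quadratic cost and box input constraints, the fast gradient method reaches accuracy $\eps$ in $O(\sqrt\kappa\ln(\kappa/\eps))$ iterations, where $\kappa$ is the condition number of the problem \cite{richter}. Each iteration parallelizes well, but the iterations come one after another. A second remedy is to move the work offline, and to compute \cite{bemporad} or learn \cite{hertneck,karg} an explicit map from states to inputs.

Ahn, Mhammedi, Mania, Hong and Jadbabaie \cite{ahn} motivate the second remedy by the latency requirements of high-dimensional systems. They bound the number of demonstrations that an on-policy learner needs when its model class contains the expert. This leaves open the premise of the approach: \emph{can a learned controller always be made substantially faster than the solver it replaces?} On parallel hardware, this is a question about depth. Known constructions give networks whose depth grows with the number of affine pieces \cite{karg}, approximating networks with closed-loop guarantees \cite{liyou}, and unrolled solvers \cite{lupu}. Recent work trains a network to stand in for a long run of a solver \cite{wu}.

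Existing lower bounds do not answer the question. The bounds of Nemirovski and Yudin \cite{ny}, and their parallel versions \cite{nemirovski,dg}, hide the objective behind an oracle, whereas an explicit controller is designed with the objective in hand. The difference matters: unconstrained quadratics are hard in the oracle model, yet the linear quadratic regulator (LQR) is one matrix--vector product. The closest result we know is due to Kalai, Raz and Regev \cite{krr}. Strengthening the $\mathsf P$-hardness of linear programming \cite{dlr}, they show that approximate linear optimization over a fixed polytope is $\mathsf P$-hard under quasi-polynomial reductions. Their result does not determine how depth depends on conditioning.

To our knowledge, we give the first lower bound that nearly matches the accelerated rate against controllers that know the whole problem. Our contributions are the following:
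\begin{itemize}
\item We show that networks whose layers never increase distances can evaluate any Boolean circuit on a simple encoding of its input, with a constant output margin. The size is quasi-polynomial and the depth grows by a polylogarithmic factor (Theorem~\ref{thm:sim}).
\item We embed such networks in box-constrained quadratic programs, losing a factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ of signal per layer. Hence one MPC step can evaluate a circuit whose depth is $\sqrt\kappa\ln(1/\eps)$, up to a polylogarithmic factor (Theorem~\ref{thm:reduction}). These two results are unconditional.
\item Assuming that some efficiently solvable problem is inherently sequential (Assumption~\ref{ass:seq}), we prove that controllers of quasi-polynomial size need depth $(\sqrt\kappa\ln(1/\eps))^{1-\delta}$ on some instances of quasi-polynomial dimension (Theorem~\ref{thm:main}). The assumption names no particular exponent, yet it yields the sharp exponent $1/2$ of $\kappa$.
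\item Under the same assumption, we extend the bound to matching the closed-loop cost of MPC, and to approximating its value function, within additive error $\eps^2$ (Corollary~\ref{cor:cost}). Learning the value function is an alternative raised in \cite{ahn}.
\end{itemize}

\section{Nonexpansive Networks for General Computation}
\label{sec:networks}

This section concerns networks and circuits only; Section~\ref{sec:mpc} turns the networks into MPC problems. Throughout, $\log$ has base two, $\|\cdot\|$ is the Euclidean or operator norm, $|\cdot|$ acts on vectors coordinatewise, and $e_i$ is a standard basis vector. Circuits have Boolean gates of fan-in at most two, and their size counts inputs and gates.

\begin{definition}[Nonexpansive Network]
For $\theta\in[0,1]^d$, the \emph{fold} $\sigma_\theta:\R^d\to\R^d$ is $\sigma_\theta(z)=|z+\theta|-\theta$. A \emph{nonexpansive network} of depth $L$ is a map $G(v)=z_L$ given by
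\begin{equation}\label{eq:net}
z_0=W_0v,\qquad z_{l+1}=W_{l+1}\,\sigma_{\theta_l}(z_l),\qquad \|W_l\|\le1 .
\end{equation}
Its \emph{width} is the largest dimension of a fold.
\end{definition}

Such networks resemble those of \cite{anil}. Each layer is $1$-Lipschitz and fixes the origin. A fold leaves the coordinates with $z_i\ge-\theta_i$ unchanged, so thresholds equal to $1$ give the identity on the unit ball.

\paragraph{Loss of Signal:} A gate-by-gate simulation of a circuit loses a constant factor at each level, because even copying a wire has norm $\sqrt2$. After $D$ levels the answer has amplitude $2^{-\Omega(D)}$, and no later layer can amplify it. We avoid this loss by storing random hashes of the wires in superposition, in the manner of quantum fingerprints \cite{bcww}.

\paragraph{Views and Codes:} A \emph{view} is a function $\psi$ from circuit inputs $a\in\{0,1\}^k$ to a finite alphabet. A \emph{random view} $\Psi$ is a finite list of views $\psi_i$ with a common alphabet, together with probabilities $\mu_i>0$. Its \emph{code} is the unit vector
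\[
E_\Psi(a)=\bigoplus_i\sqrt{\mu_i}\;e_{\psi_i(a)} .
\]
We say that $\Psi$ \emph{reduces to} $\Phi$ with error $\eta$ if a nonexpansive network $G$ satisfies $\|G(E_\Phi(a))-E_\Psi(a)\|\le\eta$ for all $a$. The depth and width of the reduction are those of $G$. We use two basic reductions, proved in Appendix~\ref{app:gadgets}.

\begin{lemma}[Coarsening]\label{lem:coarse}
If the view $\psi$ is a function of a view $\phi$ with alphabet $\Sigma$, then $\psi$ reduces to $\phi$ with depth $\lceil\log|\Sigma|\rceil$, width at most $|\Sigma|$ and error $0$.
\end{lemma}

\begin{lemma}[Hashing]\label{lem:hash}
For each $j\ge2$ there is a distribution on pairs $X,Y\in\F^{j\times2j}$ such that every view $M$ with alphabet $\F^{2j\times2j}$ reduces to the random view $XMY^\top$ with depth $4j$, width $2^{O(j^2)}$ and error $8j\,2^{-j/2}$.
\end{lemma}

That $XMY^\top$ is a fingerprint of $M$ goes back to Freivalds \cite{freivalds}. The point of Lemma~\ref{lem:hash} is that the fingerprint can be decoded nonexpansively, in depth logarithmic in the inverse error. The proof restores one row or column at a time. The available information then consists of the Fourier characters indexed by matrices of a given rank, and over $\F$ these form a constant fraction of all characters. A nonlinear version of one step of Grover's search \cite{grover,bbht} supplies the rest.

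\paragraph{The Sweep:} We trace the output of a circuit back to its input, as in the sum-check protocol \cite{lfkn} and its use by Goldwasser, Kalai and Rothblum \cite{gkr}. The procedure below is a matrix version of sum-check that needs only our two reductions.

\begin{mdframed}
\textbf{\underline{\sweep}.} The input is a view $\Lambda z$. Here $z=z(a)$ is a vector over $\F$ whose length is a multiple of $2^m$, and $\Lambda$ is a fixed matrix with $j$ rows.

\medskip\noindent
\textbf{Stage $0$:} Set $K_0=e_1\in\F^{j\times1}$, $Z_0=z^\top$ and $\Lambda_0=\Lambda$. By coarsening, reduce $\Lambda z$ to $K_0Z_0\Lambda_0^\top$.

\medskip\noindent
\textbf{Stage $b+1$, for $0\le b<m$:} Split $Z_b=[Z'\ Z'']$ and $\Lambda_b=[\Lambda'\ \Lambda'']$ into left and right halves, and set
\[
\tilde K=\begin{bmatrix}K_b&0\\0&K_b\end{bmatrix},\qquad
Z_{b+1}=\begin{bmatrix}Z'\\Z''\end{bmatrix},\qquad
\tilde\Lambda=\begin{bmatrix}\Lambda'\\\Lambda''\end{bmatrix}.
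\]
The view $K_bZ_b\Lambda_b^\top$ is the sum of the two diagonal blocks of $M=\tilde KZ_{b+1}\tilde\Lambda^\top$. Reduce it to $M$ by coarsening. Then reduce $M$ by hashing to $K_{b+1}Z_{b+1}\Lambda_{b+1}^\top$, where $K_{b+1}=X\tilde K$ and $\Lambda_{b+1}=Y\tilde\Lambda$.

\medskip\noindent
\textbf{Output:} The random view $K_mZ_m\Lambda_m^\top$.
\end{mdframed}

\subsection{The Depth of Simulating a Circuit}

Two sweeps cross one level of a circuit. The first turns quadratic forms in the wires into linear forms. The second replaces those forms by fresh ones, which keeps the number of views from growing with the depth. This gives the main result of the section, proved in Appendix~\ref{app:sim}.

\begin{theorem}\label{thm:sim}
There is an absolute constant $C$ with the following property. Let $f:\{0,1\}^k\to\{0,1\}$ have a circuit of size at most $S$ and depth at most $D$, where $2\le D\le S$. Then there are unit vectors $E(a)$ and a nonexpansive network $G$ with scalar output such that
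\[
|G(E(a))-f(a)|\le\tfrac1{16}\qquad\text{for all }a\in\{0,1\}^k .
\]
The depth of $G$ is at most $CD\log^3S$. Its width and the dimension of $E(a)$ are at most $2^{C\log^3S}$. Each coordinate of $E(a)$ is a constant in $[0,1]$ times the indicator that $a$ satisfies a system of at most $C\log S$ affine equations over $\F$.
\end{theorem}

\section{Background on MPC and Explicit Controllers}

We now fix the control problem and the model of computation. Consider the dynamics $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^{d_x}$ and $u_t\in\U$, where $\U\subset\R^{d_u}$ is a compact box with the origin in its interior.

\paragraph{Input-Constrained MPC:} Given $Q,P_{\sf f}\succeq0$, $R\succ0$ and a horizon $N$, the cost of a plan $\vu=(u_0,\dots,u_{N-1})$ from $x_0=x$ is
\[
V_N(x,\vu)=\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_N^\top P_{\sf f}x_N=\vu^\top H\vu+2\vu^\top Fx+V_N(x,0),
\]
where $H\succ0$. Let $\vu^\star(x)$ be the minimizer over $\U^N$ and $V^\star(x)$ the minimum. The MPC law $\mpc(x)$ is the first block of $\vu^\star(x)$. Strong convexity gives the standard bounds
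\begin{equation}\label{eq:sc}
V_N(x,\vu)-V^\star(x)\ge\|H^{1/2}(\vu-\vu^\star(x))\|^2,\qquad
\|\vu^\star(x)-\vu^\star(x')\|\le\frac{\|F(x-x')\|}{\lambda_{\min}(H)},
\end{equation}
for all $\vu\in\U^N$ and all $x,x'$.

\begin{definition}[Instance]
An MPC problem together with an initial distribution $\D$ is an \emph{$(n,\kappa)$-instance} if the following hold. The condition number of $H$ is at most $\kappa$. The numbers $d_x$, $Nd_u$, $\kappa$ and $\|F\|/\lambda_{\min}(H)$ are at most $n$. Every $x$ in the support of $\D$ has $\|x\|\le n$ and $\|\vu^\star(x)\|\le1$.
\end{definition}

The last condition sets the scale on which we measure accuracy.

\begin{definition}[Explicit Controller]
An \emph{explicit controller} of size $s$ and depth $L$ is either
\begin{itemize}
\item a circuit of size at most $s$ and depth $L$ that reads the state and writes an input in fixed-point binary, with the state truncated to any chosen number of digits; or
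\item a ReLU network with at most $s$ units, $L$ layers, and real weights and biases of magnitude at most $2^s$.
\end{itemize}
The controller $\hat\pi$ \emph{$\eps$-imitates} MPC if $\|\hat\pi(x)-\mpc(x)\|\le\eps$ with probability at least $2/3$ over $x\sim\D$.
\end{definition}

The controller may depend on the instance in any way. Thus the definition covers every method of collecting data and training.

\paragraph{The Fast Gradient Method:} Unrolling the solver already gives an explicit controller. This is known \cite{richter,lupu}, and we recall the argument in Appendix~\ref{app:fgm}.

\begin{proposition}\label{prop:fgm}
For every $(n,\kappa)$-instance and $\eps\in(0,1/2]$, a ReLU network with $O(\sqrt\kappa\ln(\kappa/\eps))$ layers, $O(n)$ units per layer and weights of magnitude $O(n)$ is within $\eps$ of $\mpc$ on the whole support of $\D$.
\end{proposition}

\paragraph{Inherently Sequential Problems:} Our lower bound rests on the following strengthening of the conjecture $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$.

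\begin{assumption}\label{ass:seq}
For some $\delta_0>0$, some language with polynomial-size circuits has no circuits of size $2^{(\log k)^{O(1)}}$ and depth $O(k^{\delta_0})$, where $k$ is the input length.
\end{assumption}

If the assumption failed, quasi-polynomial hardware would bring every polynomial-time computation down to depth $k^{\delta}$, for every $\delta>0$. This would include iterated hashing and the repeated squaring used in time-lock puzzles \cite{rsw}.

\section{The Depth of Imitating MPC}
\label{sec:mpc}

In this section, we convert the networks of Section~\ref{sec:networks} into MPC problems and derive the lower bound. All of our hard problems have the form
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\B_0\end{bmatrix},\qquad Q=P_{\sf f}=I,\qquad R=I,\qquad N=1,
\end{equation}
with $B_0\succeq I$ symmetric. At a state $x=(\xi,\xi')$, MPC minimizes $\|u\|^2+\|\xi+B_0u\|^2$ over $\U$, so $H=I+B_0^2$. After one step the first block of the state is zero, and the zero input is optimal from then on. Hence the law is the same for every horizon, including $N=\infty$. It agrees with LQR from time one onward, so the switching scheme of \cite{ahn} has only one stage to learn.

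\subsection{MPC as a General-Purpose Computer}

Information flows in one direction through a network, whereas the optimality conditions of a quadratic program have a symmetric matrix. The next lemma reconciles the two by doubling the variables, at no cost in norm. Its last step is the modulus form of a complementarity problem \cite{bokhoven}; see \cite{drummond} for a related link between MPC and implicit networks. Write $y_\pm=\max(\pm y,0)$.

\begin{lemma}\label{lem:qp}
Let $\kappa>1$ and $\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Let $W$ be a square matrix with $\|W\|\le\gamma$, with symmetric part $W_{\sf s}$ and antisymmetric part $W_{\sf a}$. Define
\[
\tilde W=\begin{bmatrix}W_{\sf s}&W_{\sf a}\\-W_{\sf a}&-W_{\sf s}\end{bmatrix},\qquad H_0=(I+\tilde W)^{-1}(I-\tilde W).
\]
Then $H_0$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Moreover, if $y=W|y|+h$, then $(y_+,y_-)$ minimizes $v^\top H_0v+2g^\top v$ over $v\ge0$, where $g=-(I+\tilde W)^{-1}(h,-h)$.
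\end{lemma}

\begin{proof}
The matrix $\tilde W$ is symmetric. It maps $(w,w)$ to $(Ww,-Ww)$ and $(w,-w)$ to $(W^\top w,W^\top w)$, so $\|\tilde W\|=\|W\|\le\gamma$. The claim on $H_0$ follows from $\frac{1+\gamma}{1-\gamma}=\sqrt\kappa$.

Put $v=(y_+,y_-)$ and $\lambda=(y_-,y_+)$. Then $v-\lambda=(y,-y)$ and $v+\lambda=(|y|,|y|)$, so $v-\lambda=\tilde W(v+\lambda)+(h,-h)$. Rearranging gives $\lambda=H_0v+g$. Since $v,\lambda\ge0$ and $v^\top\lambda=0$, these are the optimality conditions.
\end{proof}

We apply the lemma to all layers of a network at once, with layer $l$ scaled by $\gamma^l$. Together with Theorem~\ref{thm:sim}, this gives the following reduction; see Appendix~\ref{app:reduction}.

\begin{theorem}\label{thm:reduction}
There are absolute constants $C_0,C_1$ with the following property. Let $f$, $S$ and $D$ be as in Theorem~\ref{thm:sim}, and set $T=C_0D\log^3S$ and $n=2^{C_1\log^3S}\ge T$. Let $\kappa\ge4$ and $\eps\le1/100$ satisfy $\sqrt\kappa\ln(1/\eps)=T$. Then there are an MPC problem of the form \eqref{eq:plant}, states $x(a)$, a unit vector $r$ and a number $\rho\in[8\eps,1]$ such that:
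\begin{enumerate}
\item[(i)] every distribution on the states $x(a)$ gives an $(n,\kappa)$-instance;
\item[(ii)] $|r^\top\mpc(x(a))-\rho f(a)|\le\rho/8$ for all $a\in\{0,1\}^k$;
\item[(iii)] $x(a)$ has a finite binary expansion, which is computed from $a$ by a circuit of size $n^{O(1)}$ and depth $O(\log n)$.
\end{enumerate}
\end{theorem}

\subsection{The Lower Bound}

By Theorem~\ref{thm:reduction}, a polynomial saving in the depth of controllers would give the same saving for all circuits. Such a saving could then be applied repeatedly, which contradicts Assumption~\ref{ass:seq}. The details are in Appendix~\ref{app:main}.

\begin{theorem}[Depth Lower Bound]\label{thm:main}
Suppose Assumption~\ref{ass:seq} holds, and fix $\delta\in(0,1)$ and $c\ge1$. There are a constant $c'$ and arbitrarily large numbers $T$, each with an $n$ satisfying $T\le n\le2^{\log^{c'}T}$, such that the following holds. For all $\kappa\ge4$ and $\eps\le1/100$ with $\sqrt\kappa\ln(1/\eps)=T$, there is an $(n,\kappa)$-instance of the form \eqref{eq:plant} on which every explicit controller of size $2^{\log^cn}$ that $\eps$-imitates MPC has depth at least
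\[
\big(\sqrt\kappa\,\ln(1/\eps)\big)^{1-\delta}.
\]
\end{theorem}

Here every fixed power of $\log n$ is $T^{o(1)}$. So, under the assumption, no general guarantee of depth $\kappa^{0.49}(\log n)^{O(1)}$ is possible at quasi-polynomial size, even for $\eps=1/100$. Proposition~\ref{prop:fgm} attains the exponent $1/2$ without any learning.

\begin{remark}[Scope]
The theorem applies to any method whose online part is a circuit of the stated size. This includes solvers with learned warm starts, learned preconditioners or predicted active sets. It bounds depth, not the total number of operations. The hard systems have many inputs and a specially chosen, finitely supported $\D$, so the theorem does not exclude large savings on particular plants.
\end{remark}

\begin{remark}[Need for an Assumption]
Suppose $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$. Then every circuit can be flattened to polylogarithmic depth at polynomial size. This applies to a fixed-point implementation of Proposition~\ref{prop:fgm}, so the conclusion of Theorem~\ref{thm:main} fails. An unconditional proof would therefore show that $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$.
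\end{remark}

\subsection{Closed-Loop Cost and Value Functions}

One might ask only for a small additive cost gap, as in \cite{ahn}, or learn the convex function $V^\star$ in place of the policy. Neither avoids the lower bound. Below, the closed-loop cost is $\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$.

\begin{corollary}\label{cor:cost}
Under Assumption~\ref{ass:seq}, the instances of Theorem~\ref{thm:main} can be chosen so that the following also hold, with $s=2^{\log^cn}$.
\begin{enumerate}
\item[(a)] Suppose that, with probability at least $2/3$, a time-varying controller $\hat\pi_0,\hat\pi_1,\dots$ satisfies the input constraints and has closed-loop cost within $\eps^2$ of that of MPC. If $\hat\pi_0$ is an explicit controller of size $s$, its depth is at least $T^{1-\delta}$.
\item[(b)] The same MPC problem has an initial distribution, again giving an $(n,\kappa)$-instance, with this property. Any circuit or ReLU network of size $s$, in the sense above, that is within $\eps^2$ of $V^\star$ with probability at least $5/6$ has depth at least $T^{1-\delta}$.
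\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cost}. Both tolerances are additive: the optimal input has norm at most one, but the optimal cost may be much larger.

\section{Conclusion}

We compared learned controllers with the solver they are meant to replace. Without constraints, offline computation removes all dependence on the condition number. With box input constraints and Assumption~\ref{ass:seq}, controllers of quasi-polynomial size cannot improve on the worst-case depth of the fast gradient method by a polynomial factor. A guarantee of much lower latency must therefore use further structure of the plant or of the initial distribution.

Several questions remain. Our hard systems have dimension quasi-polynomial in $T$, and we do not know whether polynomial dimension suffices. We also do not know whether the bound survives for Gaussian initial states, or for plants with one input and a long horizon.

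\appendix

\section{Coarsening and Hashing}
\label{app:gadgets}

We combine networks by three rules.
\begin{itemize}
\item \textbf{Composition.} Depths add, and the width is the larger of the two. Errors add because the outer network is $1$-Lipschitz.
\item \textbf{Mixture.} Let the networks $G_i$ have a common depth, and let $\mu_i>0$ sum to one. The map $\bigoplus_iv_i\mapsto\bigoplus_i\sqrt{\mu_i}\,G_i(v_i/\sqrt{\mu_i})$ is a nonexpansive network: its matrices are block diagonal, and the thresholds of $G_i$ are multiplied by $\sqrt{\mu_i}$. If $\|G_i(v_i)-w_i\|\le\eta$ for all $i$, it sends $\bigoplus_i\sqrt{\mu_i}v_i$ to within $\eta$ of $\bigoplus_i\sqrt{\mu_i}w_i$. So we may reduce each view in a list separately. This multiplies the width by at most the length of the list.
\item \textbf{Merging.} Equal views in a list may be merged, adding their probabilities. A fixed linear isometry sends the merged code to the original one, and its adjoint sends it back. This costs no depth and no error.
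\end{itemize}

\subsection{Proof of Lemma~\ref{lem:coarse}}

Map $(z_1,z_2)$ to $(z_1+z_2,z_1-z_2)/\sqrt2$, take absolute values, and take the inner product with $(1,1)/\sqrt2$. This nonexpansive network of depth one computes $\max(|z_1|,|z_2|)$. Write $\psi=h\circ\phi$, and run a tournament of these maxima on each fiber of $h$ for $\lceil\log|\Sigma|\rceil$ rounds. Unpaired coordinates pass through an absolute value, and empty fibers output zero. The result sends $e_i$ to $e_{h(i)}$. \qed

\subsection{Decoding Nearly Orthogonal Vectors}

Grover's search succeeds in one step when the marked item has amplitude $1/2$ \cite{bbht}. In the next lemma a fold does the marking, because only one coordinate crosses its threshold.

\begin{lemma}\label{lem:grover}
Let $V$ be a $d\times d'$ matrix with unit columns $v_i$. Suppose that $\|V\|\le2$ and $|v_i^\top v_{i'}|\le\eta\le1$ for $i\ne i'$. Then one nonexpansive network sends every $v_i$ to within $\eta$ of $e_i$, and another sends every $e_i$ to within $\eta$ of $v_i$. Both have depth one and width $d+d'$.
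\end{lemma}

\begin{proof}
The map $Jv=\big(V^\top v/2,\ (I-VV^\top/4)^{1/2}v\big)$ is an isometry, so $U=2JJ^\top-I$ is an orthogonal involution. Fix $i$, and put $\zeta=Jv_i$ and $e=(e_i,0)$. Since $J^\top e=v_i/2$,
\[
Ue=\zeta-e,\qquad U(\zeta-e)=e .
\]
Let $\sigma$ be the fold with thresholds $\eta/2$ on the first block and $1$ on the second. In the first block of $\zeta$, coordinate $i$ equals $1/2$ and the others have magnitude at most $\eta/2$. In the second block all magnitudes are at most $1$. So on $-\zeta$ and on $\zeta-e$, the fold changes only coordinate $i$, from $-1/2$ to $1/2-\eta$. Therefore
\[
-U\sigma(-Jv_i)=U(\zeta-e+\eta e)=e+\eta Ue,\qquad
J^\top\sigma(Ue)=J^\top(\zeta-\eta e)=(1-\eta/2)v_i .
\]
The first network is the left map followed by projection onto the first block. The second is the inclusion of the first block followed by the right map. Neither depends on $i$.
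\end{proof}

For $\Omega\subseteq\F^{p\times q}$ and $M\in\F^{p\times q}$, define the unit vector
\[
v_\Omega(M)=|\Omega|^{-1/2}\big((-1)^{\langle\chi,M\rangle}\big)_{\chi\in\Omega},\qquad\langle\chi,M\rangle=\operatorname{tr}(\chi^\top M).
\]

\begin{lemma}\label{lem:frame}
Let $p\ge j\ge2$. Suppose that $|\Omega|\ge2^{pq}/4$ and that $\Omega$ is invariant under left multiplication by $GL_p(\F)$. Then the vectors $v_\Omega(M)$ satisfy the hypotheses of Lemma~\ref{lem:grover} with $\eta=2\cdot2^{-j/2}$.
\end{lemma}

\begin{proof}
Orthogonality of characters gives $VV^\top=(2^{pq}/|\Omega|)I\preceq4I$. The inner product of $v_\Omega(M)$ and $v_\Omega(M')$ is $\beta(M+M')$, where $\beta(M)$ is the average of $(-1)^{\langle\chi,M\rangle}$ over $\chi\in\Omega$. By Parseval's identity, $\sum_M\beta(M)^2=2^{pq}/|\Omega|\le4$, and $\beta(0)=1$.

The function $\beta$ is constant on the orbits of $GL_p(\F)$. The orbit of $M\ne0$ has at least $2^p-1$ elements, because a nonzero column can be sent to any nonzero vector. Hence $\beta(M)^2\le3/(2^p-1)\le4\cdot2^{-j}$.
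\end{proof}

\subsection{Proof of Lemma~\ref{lem:hash}}

We first remove one row. Let $j<p\le2j$ and $q\in\{p-1,p\}$, and let $M$ be a view with alphabet $\F^{p\times q}$. Let $\mathcal P$, $\Omega_1$ and $\Omega_2$ be the sets of matrices of rank $p-1$ with shapes $(p-1)\times p$, $(p-1)\times q$ and $p\times q$, respectively. We claim that $M$ reduces to $XM$, with $X$ uniform on $\mathcal P$, in depth $2$, width $2^{O(j^2)}$ and error $4\cdot2^{-j/2}$.

A rank factorization is unique up to a change of basis. So $(X,\chi)\mapsto X^\top\chi$ maps $\mathcal P\times\Omega_1$ onto $\Omega_2$, and every fiber has size $|GL_{p-1}(\F)|$. Counting independent rows, and using $\prod_{i\ge2}(1-2^{-i})\ge1/2$, gives
\[
|\mathcal P|\ge\tfrac12\,2^{p(p-1)},\qquad\tfrac14\,2^{(p-1)^2}\le|GL_{p-1}(\F)|\le\tfrac12\,2^{(p-1)^2}.
\]
If $q=p-1$, then $\Omega_1=GL_{p-1}(\F)$ and $|\Omega_2|=|\mathcal P|$. If $q=p$, then $\Omega_1=\mathcal P$ and $|\Omega_2|=|\mathcal P|^2/|GL_{p-1}(\F)|\ge2^{p^2}/4$. In both cases Lemma~\ref{lem:frame} applies to $\Omega_1$ and to $\Omega_2$.

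The code of $XM$ is $|\mathcal P|^{-1/2}\bigoplus_Xe_{XM}$. By Lemma~\ref{lem:grover} and the mixture rule, one layer sends it to within $2\cdot2^{-j/2}$ of
\[
|\mathcal P|^{-1/2}\bigoplus_Xv_{\Omega_1}(XM)=\big(|\mathcal P||\Omega_1|\big)^{-1/2}\Big((-1)^{\langle X^\top\chi,M\rangle}\Big)_{(X,\chi)\in\mathcal P\times\Omega_1}.
\]
Sum the coordinates in each fiber and divide by the square root of the fiber size. This linear map has norm one, and it sends the displayed vector to $v_{\Omega_2}(M)$. A second use of Lemma~\ref{lem:grover} sends that vector to within $2\cdot2^{-j/2}$ of $e_M$. This proves the claim.

Now start from shape $2j\times2j$, and apply the claim alternately to rows and, after transposing, to columns. The shape goes from $p\times p$ to $(p-1)\times p$ and then to $(p-1)\times(p-1)$, so the claim applies at every step. After $2j$ steps the view is $XMY^\top$ with $X,Y\in\F^{j\times2j}$, and the law of $(X,Y)$ does not depend on $M$. The total depth is $4j$ and the total error is $8j\,2^{-j/2}$. After each step we merge entries whose accumulated left and right factors agree. The list then never exceeds length $2^{8j^2}$, so the width is $2^{O(j^2)}$. \qed

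\section{Proofs from Main Text}

We use the standard fact that sums of $s$ integers with $s$ bits each, products and comparisons of two such integers, and the majority of $s$ bits all have circuits of size $s^{O(1)}$ and depth $O(\log s)$ \cite{vollmer}.

\subsection{Proof of Theorem~\ref{thm:sim}}
\label{app:sim}

We may assume that $D$ is an integer. Let $m=\lceil\log(S+1)\rceil$. For $0\le l\le D$, let $w_l(a)\in\F^{2^m}$ hold the values of all nodes of depth at most $l$, one constant $1$, and zeros elsewhere. Every gate is a polynomial of degree at most two over $\F$. Hence $w_{l+1}$ is a linear function of $w_l\otimes w_l$. Also, $w_0$ is affine in $a$.

In \sweep, the rows of $Z_m$ are the $2^m$ consecutive segments of $z$, reordered by a permutation $\Pi$ that depends only on $m$. The matrix $K_m$ depends only on the $m$ matrices $X$ drawn in that sweep. So $K_m\Pi$ lies in a fixed set $\mathcal L$ of at most $2^{2j^2m}$ matrices, each of shape $j\times2^m$.

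Given a view $\Lambda w_{l+1}$, where $\Lambda$ has $j$ rows, we reduce it in three steps.
\begin{enumerate}
\item Write the view as a linear function of $z=w_l\otimes w_l$ and run \sweep. Now $Z_m=(\Pi w_l)w_l^\top$, so the output is $(K_m\Pi w_l)(\Lambda_mw_l)^\top$.
\item Let $\Gamma$ be the matrix with $2j$ rows that stacks $K_m\Pi$ and $\Lambda_m$. By coarsening, reduce to the $2j\times2j$ view $e_1(\Gamma w_l)^\top$. By hashing, reduce this to $(Xe_1)(Y\Gamma w_l)^\top$. By coarsening again, reduce to $Y\Gamma w_l$.
\item Run \sweep{} on $Y\Gamma w_l$ with $z=w_l$. With the new $K_m$ and $\Lambda_m$, the output is $(K_m\Pi w_l)\Lambda_m^\top$, where $\Lambda_m$ is now a single column. By coarsening, reduce it to $K_m\Pi w_l$.
\end{enumerate}
Every resulting view is $\Lambda w_l$ for some $\Lambda\in\mathcal L$. The three steps use $2m+1$ hashings and $O(m)$ coarsenings, on alphabets of size at most $2^{4j^2}$. So their depth is $O(mj^2)$ and their error is $(2m+1)\,8j\,2^{-j/2}$.

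The view $f$ is a function of $\Lambda w_D$ for a matrix $\Lambda$ that selects the output node. Starting there, apply the three steps for $l=D-1,\dots,0$ to every view in the current list, and merge after each level. Each level starts with at most $|\mathcal L|$ views, and each hashing multiplies their number by at most $2^{4j^2}$. Hence the width is $2^{O(mj^2)}$ throughout.

Choose $j=O(\log S)$ so that the total error $D(2m+1)\,8j\,2^{-j/2}$ is at most $1/16$. Let $E$ be the code of the final random view. Its views are $\Lambda w_0(a)$ with $\Lambda\in\mathcal L$, so $E$ has the stated form. The composed network has depth $O(D\log^3S)$ and sends $E(a)$ to within $1/16$ of $e_{f(a)}$. Let $G$ be its coordinate indexed by the symbol $1$. \qed

\subsection{Proof of Proposition~\ref{prop:fgm}}
\label{app:fgm}

Intersect the box with $[-1,1]^{Nd_u}$, which does not change $\vu^\star$ on the support of $\D$. The function $q=V_N(x,\cdot)$ is $\beta$-smooth and $(\beta/\kappa)$-strongly convex, with $\beta=2\lambda_{\max}(H)$. Let $\vu^0$ be one projected gradient step of length $1/\beta$ from zero. Let $\vu^i$ be the fast gradient iterates from $\vu^0$, with the same step and momentum $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. By \cite[Theorems 10.16 and 10.42]{beck},
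\begin{align*}
q(\vu^0)-q(\vu^\star)&\le\tfrac\beta2\big(\|\vu^\star\|^2-\|\vu^0-\vu^\star\|^2\big),\\
q(\vu^i)-q(\vu^\star)&\le(1-\kappa^{-1/2})^i\Big(q(\vu^0)-q(\vu^\star)+\tfrac{\beta}{2\kappa}\|\vu^0-\vu^\star\|^2\Big).
\end{align*}
Thus $\|\vu^i-\vu^\star\|^2\le\kappa(1-\kappa^{-1/2})^i$, which is at most $\eps^2$ once $i\ge\sqrt\kappa\ln(\kappa/\eps^2)$. Each iterate is a clipped affine function of $x$ and the two previous iterates. Clipping or copying a coordinate takes two ReLU units. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}
\label{app:reduction}

Take $E$ and $G$ from Theorem~\ref{thm:sim} and set $C_0=8C$, so that $G$ has depth $L\le T/8$. Let $\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For $\kappa\ge4$ we have $2\le\sqrt\kappa\ln(1/\gamma)\le2.2$.

\paragraph{Stacking the Layers:} Let $z_0,\dots,z_L$ be the vectors \eqref{eq:net} on input $E(a)$. They have norm at most one. Put $\ell=\lceil\sqrt\kappa\rceil$, and append scalar layers with weight $1$ and threshold $1$, so that $z_l=G(E(a))$ and $\theta_l=1$ for $L\le l<L+\ell$. With $\alpha=\frac12\sqrt{1-\gamma^2}$, define
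\[
\vz=(\alpha\gamma^lz_l)_{0\le l<L+\ell},\qquad\vth=(\alpha\gamma^l\theta_l)_{0\le l<L+\ell}.
\]
Then $\|\vz\|\le1/2$. Let $W$ have the block $\gamma W_{l+1}$ in position $(l+1,l)$ and zeros elsewhere, so that $\|W\|\le\gamma$. The recursion \eqref{eq:net} says that $y=\vz+\vth$ satisfies
\[
y=W|y|+h,\qquad h=(I-W)\vth+(\alpha W_0E(a),0,\dots,0).
\]
Apply Lemma~\ref{lem:qp} to obtain $H_0$, which does not depend on $a$, and $g$, which is affine in $E(a)$.

\paragraph{The MPC Problem:} Let $d_u$ be the dimension of $H_0$. Put $o=(\vth,0)+\mathbf 1/(4\sqrt{d_u})$ and $u(a)=(y_+,y_-)-o$. The two halves of $u(a)$ differ by $y-\vth=\vz$. For each coordinate $i$, the pair $((y_i)_+-\vth_i,(y_i)_-)$ equals $(\vz_i,0)$ if $y_i\ge0$, and $(-\vth_i,|\vz_i|-\vth_i)$ otherwise. In both cases its norm is at most $|\vz_i|$. Therefore $\|u(a)\|\le3/4$.

Let $\U=\{u:-o\le u\le\mathbf 1\}$, which has the origin in its interior. By Lemma~\ref{lem:qp}, $u(a)$ minimizes $u^\top H_0u+2(g+H_0o)^\top u$ over $u\ge-o$. It lies in $\U$, so it is also the minimizer over $\U$. In \eqref{eq:plant}, take
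\[
B_0=(2\sqrt\kappa\,H_0-I)^{1/2},\qquad\xi(a)=2\sqrt\kappa\,B_0^{-1}(g+H_0o).
\]
Then $B_0\succeq I$, and $H=2\sqrt\kappa\,H_0$ has spectrum in $[2,2\kappa]$. Expanding $\|u\|^2+\|\xi(a)+B_0u\|^2$ shows that $\mpc((\xi(a),0))=u(a)$.

\paragraph{The Readout:} Let $w$ have entries $\gamma^l$ in the scalar blocks $L\le l<L+\ell$ and zeros elsewhere. Set $r=(w,-w)/(\sqrt2\|w\|)$. Then
\[
r^\top u(a)=\rho\,G(E(a)),\qquad\rho=\frac{\alpha\|w\|}{\sqrt2}=\frac{\gamma^L\sqrt{1-\gamma^{2\ell}}}{2\sqrt2}.
\]
We have $\gamma^{2\ell}\le e^{-4}$ and $\gamma^L\ge\exp(-2.2\,T/(8\sqrt\kappa))=\eps^{0.275}$. Hence $\rho\ge\eps^{0.275}/3\ge8\eps$, since $100^{0.725}>24$. By Theorem~\ref{thm:sim}, $|r^\top u(a)-\rho f(a)|\le\rho/16$.

\paragraph{Rounding the States:} Note that $\kappa\le T^2$, $\ln(1/\eps)\le T$ and $d_u\le2^{O(\log^3S)}$. The vector $\xi(a)$ is affine in the indicator bits that define $E(a)$. Its coefficients have magnitude $2^{O(\log^3S)}$, because $\|B_0^{-1}\|\le1$ and both $H_0$ and $(I+\tilde W)^{-1}$ have norm at most $\sqrt\kappa$.

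Round these coefficients to $O(\log^3S+\log(1/\eps))$ binary places, and let $x(a)$ be the resulting vector followed by a zero block. By \eqref{eq:sc}, we can ensure $\|\mpc(x(a))-u(a)\|\le\eps/2\le\rho/16$. This proves (ii). It also gives $\|\mpc(x(a))\|\le4/5$. For $C_1$ large enough, $\|x(a)\|\le n-1$ and the other bounds in (i) hold. Finally, each indicator bit is a conjunction of affine parity checks, and $x(a)$ is a sum of constants selected by these bits. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

A standard iteration turns Assumption~\ref{ass:seq} into nearly optimal hardness.

\begin{lemma}\label{lem:boot}
Suppose Assumption~\ref{ass:seq} holds, and fix $\delta\in(0,1)$ and $c\ge1$. There is a constant $c''$ such that, for arbitrarily large $D$, there are $S\in[D,2^{\log^{c''}D}]$ and a function $f$ with the following property. It has a circuit of size at most $S$ and depth at most $D$, but none of size at most $2^{\log^cS}$ and depth at most $D^{1-\delta}$.
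\end{lemma}

\begin{proof}
Let $f_k$ be the restriction of the hard language to length $k$, with circuits of size at most $k^p$. Define $D_i=k^{p(1-\delta)^i}$ and $\log S_i=(p\log k)^{c^i}$. Fix $t$ with $p(1-\delta)^t\le\delta_0$. Call $i$ \emph{good} if $f_k$ has a circuit of size at most $S_i$ and depth at most $D_i$.

The index $0$ is good. By the assumption, $t$ is not good for infinitely many $k$. For each such $k$, some $i<t$ is good while $i+1$ is not. Take $f=f_k$, $S=S_i$ and $D=D_i$. For large $k$, the bound on $S$ holds with $c''=c^t+1$.
\end{proof}

Apply Lemma~\ref{lem:boot} with parameters $\delta/2$ and $3c+1$ to obtain $f$, $S$ and $D$. Let $T$ and $n$ be as in Theorem~\ref{thm:reduction}. For large $D$, we have $n\le2^{\log^{c'}T}$ with $c'=3c''+1$. Fix an admissible pair $(\kappa,\eps)$, take the MPC problem of that theorem, and put $s=2^{\log^cn}\ge n$.

Suppose, for a contradiction, that the conclusion fails for every distribution on the states $x(a)$. Then for every distribution $\nu$ on $\{0,1\}^k$, some explicit controller of size $s$ and depth below $T^{1-\delta}$ is within $\eps$ of $\mpc(x(a))$ with probability at least $2/3$ over $a\sim\nu$.

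If the controller is a ReLU network, we first make it a circuit. Its unit values on these states are at most $2^{O(s^2)}$, and so is the factor by which it amplifies rounding errors. Since $\ln(1/\eps)\le s$, arithmetic with $O(s^2)$ bits evaluates it to within $\eps$. Each layer then takes size $s^{O(1)}$ and depth $O(\log s)$.

In either case, by Theorem~\ref{thm:reduction}(iii), a circuit of size $s^{O(1)}$ and depth $O(T^{1-\delta}\log s)$ maps $a$ to a vector $\hat u$ that is within $2\eps$ of $\mpc(x(a))$ with probability at least $2/3$. On that event, $\|\hat u\|\le2$ and
\begin{equation}\label{eq:margin}
|r^\top\hat u-\rho f(a)|\le\rho/8+2\eps\le3\rho/8 .
\end{equation}
Comparing $r^\top\hat u$ with $\rho/2$ then returns $f(a)$, even with $r$ and $\rho$ rounded to $O(\log(n/\eps))$ binary places. So, for every $\nu$, a circuit within the same size and depth bounds agrees with $f$ with probability at least $2/3$.

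We remove the distribution by the arguments of Yao \cite{yao} and Adleman \cite{adleman}. By the minimax theorem, there is a distribution on such circuits that is correct on each fixed $a$ with probability at least $2/3$. By Hoeffding's inequality, the majority of $18k+1$ independent draws errs on a given $a$ with probability at most $e^{-k}$. A union bound gives one majority that computes $f$ everywhere.

Since $k\le S\le s$ and $\log s=O(\log^{3c}S)$, this circuit has size at most $2^{\log^{3c+1}S}$ for large $D$. Its depth is
\[
O(T^{1-\delta}\log s)=D^{1-\delta}(\log D)^{O(1)}\le D^{1-\delta/2}.
\]
This contradicts the choice of $f$. None of the implied constants depends on $(\kappa,\eps)$, so the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}
\label{app:cost}

(a) For the problem \eqref{eq:plant}, the closed-loop cost of MPC is $V^\star(x_0)$. Any controller with first input $u_0\in\U$ has cost at least $V_1(x_0,u_0)$. By \eqref{eq:sc} and $H\succeq I$, a cost gap of at most $\eps^2$ implies $\|u_0-\mpc(x_0)\|\le\eps$. So $\hat\pi_0$ $\eps$-imitates MPC, and Theorem~\ref{thm:main} applies.

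(b) Define
\[
\omega(\xi)=V^\star((\xi,0))-2\|\xi\|^2=\min_{u\in\U}\big(u^\top Hu+2u^\top B_0\xi\big),
\]
and let $u^\star=\mpc((\xi,0))$. For every $\Delta$,
\[
-\|\Delta\|^2\le\omega(\xi+\Delta)-\omega(\xi)-2(B_0\Delta)^\top u^\star\le0 .
\]
The upper bound follows by substituting $u^\star$. For the lower bound, \eqref{eq:sc} shows that the middle expression is at least $\min_v(v^\top Hv+2v^\top B_0\Delta)=-\Delta^\top B_0H^{-1}B_0\Delta$, and $B_0H^{-1}B_0\preceq I$.

Let $\Delta$ be $\eps B_0^{-1}r$ rounded to $O(\log(n/\eps))$ binary places. Since $\|B_0^{-1}r\|\le1$, for $x(a)=(\xi,0)$ we get
\[
\left|\frac{\omega(\xi+\Delta)-\omega(\xi)}{2\eps}-r^\top\mpc(x(a))\right|\le\frac{3\eps}4 .
\]
Errors of $\eps^2$ in the two values add at most $\eps$. Allowing $\eps/4$ for finite arithmetic, two parallel evaluations of the approximate value function give $r^\top\mpc(x(a))$ to within $2\eps$. This is the accuracy used in \eqref{eq:margin}.

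Given $\nu$, let $\D$ be the equal mixture of the laws of $x(a)$ and $x(a)+(\Delta,0)$. By \eqref{eq:sc} and the bounds $\|x(a)\|\le n-1$ and $\|\mpc(x(a))\|\le4/5$, this is an $(n,\kappa)$-instance. Success probability $5/6$ under $\D$ makes both evaluations accurate with probability at least $2/3$ under $\nu$. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed

\end{document}
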